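\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\mathrm{b}}
\allowdisplaybreaks

\begin{document}

\title{On the Second-Order Age Optimality of Hybrid ARQ under a Feedback Entropy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent $\ell$-bit status updates are generated at will and sent over a discrete memoryless channel of capacity $C$. Feedback is noiseless and instantaneous, but its entropy rate is limited to $\rho$ bits per $\ell/C$ channel uses. The long term average {\it age-of-information} (AoI) is minimized over {\it all} causal schemes, including those that encode several updates jointly or feed back arbitrary functions of the channel output. For channels whose capacity-achieving inputs share one positive dispersion, the minimum is determined up to $o(\sqrt{\ell})$, uniformly in $\rho$. It equals $3\ell/(2C)$ plus a term given by one-sided, entropy-constrained {\it quantization} of a Gaussian variable. To this accuracy, it is attained by zero-wait hybrid ARQ with ACK/NACK feedback and a receiver that may decode in any slot. The quantizer's points give the codeword and incremental redundancy (IR) lengths. On symmetric channels, $\rho\geq\frac12\log_2\ell-O(\log\log\ell)$ is shown to be necessary and sufficient for the second term to be polylogarithmic. When uncompressed feedback bits are counted instead of entropy, the minimum is found up to $o(\sqrt\ell)$ for $\rho\leq1$, where one IR round suffices, and for all $\rho$ on the binary erasure channel.
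\end{abstract}

\section{Introduction}

The {\it age-of-information} (AoI) of a monitor is the time that has passed since its freshest update was generated. Over a noisy channel it depends on when updates are taken, how they are encoded, and what the receiver reports back. Arafa, Banawan, Seddik and Poor \cite{arafa} pose the joint design problem for hybrid ARQ (HARQ): choose the codeword length, the number and lengths of the incremental redundancy (IR) rounds, and the waiting times. For one IR round of fixed length they obtain the best waiting rule in closed form, and they select the lengths numerically. This leaves open what the best lengths are, and whether another architecture could make better use of the same amount of feedback.

One line of related work takes the service process as given. Reference \cite{sun} optimizes waiting for a given service time law, and \cite{li} optimizes waiting and preemption together. The closest work on code design is \cite{yates}, which analyzes two schemes for $\ell$-bit updates on an erasure channel of capacity $C$. A rateless code that may be acknowledged in any slot has age $3\ell/(2C)+O(1)$, and a block code without feedback has age $3\ell/(2C)+O(\sqrt{\ell\log\ell})$. Reference \cite{najm} formulates the minimum over all causal encoders for erasure channels without feedback. It finds this minimum when an update fits in one channel symbol, and studies linear block codes otherwise.

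A second line of work minimizes the mean time needed to send a single message. Variable-length feedback codes are analyzed in \cite{ppv}, and \cite{yavas26} proves a tight second-order converse when feedback is unlimited. With finitely many ACK/NACK instants, \cite{yavas} shows that a second-order term with nested logarithms is achievable, and \cite{yang} optimizes the instants. Reference \cite{ostman} gives a converse for noisy stop feedback. Richer messages are considered in \cite{chen}, where feedback comes in bursts, and in \cite{coskun}, where the receiver predicts the redundancy it needs. Single-message converses do not cover a transmitter that mixes the redundancy of an old update with the data of a new one.

In this paper, we minimize the average AoI over all causal sampling, coding and feedback strategies, with noiseless instantaneous feedback of limited entropy rate. The channel is any discrete memoryless channel whose capacity-achieving inputs have the same positive dispersion. We determine the minimum up to $o(\sqrt\ell)$ for every budget. To this accuracy, {\it zero-wait HARQ with plain ACK/NACK messages is optimal}, provided that the receiver may decode between feedback instants, as it does in \cite{yates}. The main step is a converse showing that the feedback of any scheme acts as a scalar quantizer of the noise accumulated during an update. The same converse applies when uncompressed feedback bits are counted. In that model, the excess of the AoI over $3\ell/(2C)$ has order $\sqrt{\ell\log\ell}$ for a fixed budget below one bit per update, $\sqrt{\ell\log\log\ell}$ at one bit, and $\sqrt\ell$ for a fixed budget above one bit.

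\section{System Model and Problem Formulation}

The channel $W(y|x)$ has finite alphabets, capacity $C>0$ bits, and capacity-achieving output distribution $Q$. We write $\log$ for the base-two logarithm and measure information in units of $C$:
\begin{align}
\imath(x,y)\triangleq\frac1C\log\frac{W(y|x)}{Q(y)}.
\end{align}
Let $\mu(x)\leq1$ and $v(x)$ be the mean and variance of $\imath(x,Y)$ for $Y\sim W(\cdot|x)$. Throughout the paper we assume that, for some $V>0$,
\begin{align}\label{eq_simple}
\sum_xP(x)v(x)=V/C^2
\end{align}
for every capacity-achieving input distribution $P$. This is the {\it simple dispersion} condition of \cite{wagner}. Apart from positivity of $V$, it holds whenever $P$ is unique. It also holds if the channel is {\it symmetric}, by which we mean that the law of $\imath(x,Y)$ does not depend on $x$. The binary symmetric channel (BSC) and the binary erasure channel (BEC) are examples. We define
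\begin{align}
T\triangleq\frac{\ell}{C},\quad\sigma\triangleq\sqrt{\frac{V\ell}{C^3}},\quad A\triangleq\sqrt{\ln T},\quad\gamma\triangleq\ln^2T.
\end{align}

The update with time stamp $s=0,1,\dots$ is $S_s$. Updates are independent and uniform on $\{0,1\}^\ell$, and $S^{<t}$ denotes those stamped before $t$. The terminals share randomness $R$ and may also use private coins. In slot $t\geq1$, the input $X_t$ is an arbitrary function of $S^{<t}$ and the past feedback $F^{t-1}$. Having seen the outputs $Y^t$, the receiver returns a symbol $F_t$ from a finite set, in which silence counts as a symbol. It may also announce one pair $(s,\hat S)$ with $s<t$. Update $s$ is {\it delivered} if $\hat S=S_s$. The AoI is
\begin{align}
a(t)=t-u(t),
\end{align}
where $u(t)$ is the largest stamp delivered by time $t$, or zero if there is none. Wrong announcements are not penalized, which only strengthens the converse. Our schemes make one with probability at most $2^{-C\gamma}$ per update, and need no external error detection.

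A scheme has {\it feedback entropy} at most $\rho$ if
\begin{align}\label{eq_budget}
\limsup_{t\to\infty}\frac{T}{t}H(F^t|R)\leq\rho.
\end{align}
Thus $\rho$ is measured in bits per nominal update time $T$. Entropy charges for the timing of feedback as well as for its content. It is the cost per link when the feedback of many independent links is compressed losslessly together. The problem is to find
\begin{align}\label{opt_main}
\Delta(\ell,\rho)\triangleq\inf\ \limsup_{t\to\infty}\frac1t\sum_{j=0}^{t-1}\E[a(j)],
\end{align}
where the infimum is over all schemes that satisfy (\ref{eq_budget}).

We also consider a {\it bit budget}. Here $F_t$ is a word from a binary prefix code determined by $(F^{t-1},R)$, which may consist of the empty word alone. In (\ref{eq_budget}), entropy is replaced by the expected total length of $F_1,\dots,F_t$. The minimum is denoted by $\Delta_\bb(\ell,\rho)$. Kraft's inequality gives $\Delta_\bb\geq\Delta$.

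Unless stated otherwise, limits are taken as $\ell\to\infty$ with $W$ fixed. A quantity is {\it negligible} if it is $O(T^{-c})$ for every $c$, uniformly over schemes. The standard Gaussian density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

\section{Grid Policies}\label{sec_grid}

A {\it grid} is a list of reals $z_1<\dots<z_r$, and its {\it top} is $z_r$. For a standard Gaussian $Z$, let $q(Z)$ be the smallest grid point that is at least $\min(Z,z_r)$. The grid has distortion and entropy
\begin{align}
D\triangleq\E[q(Z)],\qquad H\triangleq H(q(Z)).
\end{align}
For a given top $\bar z>0$, define
\begin{align}
G(\rho,\bar z)&\triangleq\inf\left\{\E[D]:\ \E[H]\leq\rho\right\},\label{eq_G}\\
g(\lambda,\bar z)&\triangleq\inf\left\{D+\lambda H\right\},
\end{align}
where the first infimum is over random grids and the second is over deterministic ones. Note that $-\E[(Z-\bar z)^+]\leq g(\lambda,\bar z)\leq\bar z$ for $\lambda\geq0$. Since $G$ is finite, convex and nonincreasing in $\rho$,
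\begin{align}\label{eq_dual}
G(\rho,\bar z)=\sup_{\lambda\geq0}\left\{g(\lambda,\bar z)-\lambda\rho\right\},\quad\rho>0.
\end{align}
Define $G_\bb$ and $g_\bb$ in the same way, with $H$ replaced by the least expected length of a binary prefix code for $q(Z)$. They also satisfy (\ref{eq_dual}).

A random grid defines a HARQ policy that operates in cycles. At the start of each cycle, the terminals use $R$ to draw a grid and a codebook of $2^\ell$ infinitely long codewords, with i.i.d.\ symbols from a capacity-achieving distribution. The transmitter starts sending the codeword of a fresh update. The receiver uses the threshold decoder of \cite{ppv}. It scores each codeword by its accumulated $\imath$, and announces the first one whose score reaches $T+\gamma$. Let $\tau$ be the time at which this would happen if the cycle never ended, and set
\begin{align}
P_\tau(t)\triangleq\PP(\tau\leq t),\quad n(z)\triangleq\min\{t:P_\tau(t)\geq\Phi(z)\}.
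\end{align}
The codeword and IR lengths, in the notation of \cite{arafa}, are
\begin{align}
n=n(z_1),\qquad m_i=n(z_{i+1})-n(z_i).
\end{align}
At time $n(z_i)$, $i<r$, the receiver sends an ACK if $\tau<n(z_i)$ and a NACK if $\tau>n(z_i)$. To break ties, it draws $\xi$ uniformly from $(0,1)$, sets
\begin{align}\label{eq_Z}
Z=\Phi^{-1}\big((1-\xi)P_\tau(\tau-1)+\xi P_\tau(\tau)\big),
\end{align}
and acknowledges if $Z\leq z_i$. Rounds of length zero are merged. The next cycle starts immediately after an ACK, or after the last round, which needs no feedback. The variable $Z$ in (\ref{eq_Z}) is exactly standard Gaussian, $\tau=n(Z)$, and the cycle lasts $\nu=n(q(Z))$ slots.

\begin{lemma}\label{thm_ach}
Uniformly in $|z|\leq3A$,
\begin{align}\label{eq_quantile}
n(z)=T+\sigma z+\gamma+o(\gamma).
\end{align}
For large $\ell$, the policy of any random grid with top $\bar z\in[A,2A]$ has $\E[\nu]\geq T$, feedback entropy at most $\E[H]$, and average AoI at most
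\begin{align}\label{eq_ach}
\frac{3T}{2}+\frac\sigma2\E[D]+O\big(\gamma+T\bar\Phi(\bar z)\big).
\end{align}
\end{lemma}

\begin{IEEEproof}
For a wrong codeword, $2^{C\cdot\text{score}}$ is a nonnegative martingale with mean one. Hence some wrong codeword ever reaches the threshold with probability at most $2^\ell2^{-C(T+\gamma)}=2^{-C\gamma}$. The true score $I_t$ is a random walk with bounded steps of mean $1$ and variance $V/C^2$. After reaching the threshold, it falls $\gamma^{3/4}$ below it only with negligible probability. So, up to a negligible term,
\begin{align*}
\PP(I_t\geq T+\gamma)\leq P_\tau(t)\leq\PP(I_t\geq T+\gamma-\gamma^{3/4}).
\end{align*}
By Cram\'er's theorem \cite[Ch.~VIII]{petrov}, either tail of $I_t$ at $z\in[0,4A]$ standard deviations is $\bar\Phi(z)(1+O((1+z^3)/\sqrt T))$ when $T/2\leq t\leq2T$. This error moves a quantile by $O(1+z^2)=o(\gamma)$ slots, which gives (\ref{eq_quantile}).

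Since $\nu\leq2T$ and $\PP(Z<-3A)\leq T^{-4}$, it follows that
\begin{align*}
\E[\nu]=T+\sigma\E[D]+\gamma+o(\gamma),\quad\mathrm{Var}(\nu)=O(T\ln T).
\end{align*}
Also $\sigma D\geq-\sigma\E[(Z-A)^+]=-o(1)$, so $\E[\nu]\geq T$. The feedback is determined by the grids and the cycle lengths. Cycles are i.i.d., and the entropy of $\nu$ given the grid is at most $H$. By Wald's identity, the feedback has at most $\E[H]/\E[\nu]$ bits of entropy per slot.

A cycle fails to deliver its update with probability $\epsilon\leq\bar\Phi(\bar z)+2^{-C\gamma}$. Let $\tilde\tau=\tau$ on success and $\tilde\tau=\nu$ on failure. Wald's identity for $I_t$ gives $\E[\tilde\tau]\leq T+\gamma+O(1)+2T\epsilon$. A cycle that starts at age $a_0$ accumulates age at most $\nu^2/2+a_0\tilde\tau$. Here $a_0$ is independent of the cycle and has stationary mean $\E[\nu]/(1-\epsilon)$. The average AoI is therefore at most
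\begin{align}\label{eq_renewal}
\frac{\E[\nu^2]}{2\E[\nu]}+\frac{\E[\tilde\tau]}{1-\epsilon},
\end{align}
and (\ref{eq_ach}) follows.
\end{IEEEproof}

\section{Optimal Policies:\\Quantizer Structure}

In this section, we show that no causal scheme improves on grid policies by more than $o(\sigma)$. The following lemma is the main step. Its proof is in Appendix~\ref{apndx_conv}.

\begin{lemma}\label{thm_conv}
Uniformly in $\lambda\geq0$ and $\rho\geq0$,
\begin{align}
\Delta(\ell,\rho)\geq\frac{3T}2+\frac\sigma2\big(g(\lambda,A)-\lambda\rho\big)-o(\sigma).
\end{align}
The same holds for $\Delta_\bb$ with $g_\bb$ in place of $g$.
\end{lemma}

A general scheme has no codeword boundaries, so the proof has to construct them. If the average AoI is near $3T/2$, then most deliveries are about $T$ slots apart and most delivered updates are about $T$ slots old. We place a short interval around each expected delivery and measure the information that it carries about {\it newer} updates. This amount, and hence the capacity left for the current update, depends on the earlier noise only through the feedback. Each feedback string therefore selects a level up to which the noise can be tolerated. A level below the actual noise causes a long delay. A level above it wastes the difference, and each wasted slot per update adds one half to the average AoI. These levels form the grid in (\ref{eq_G}).

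\begin{theorem}\label{thm_main}
For every channel satisfying (\ref{eq_simple}), uniformly in $\rho\geq0$,
\begin{align}\label{eq_main}
\Delta(\ell,\rho)=\frac{3\ell}{2C}+\frac12\sqrt{\frac{V\ell}{C^3}}\;G\!\left(\rho,\sqrt{\ln\tfrac{\ell}{C}}\right)+o(\sqrt\ell).
\end{align}
The right-hand side is attained by a grid policy.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{thm_ach} with $\bar z=A$ gives the upper bound, because $T\bar\Phi(A)\leq\sqrt T/A$. Lemma~\ref{thm_conv} and (\ref{eq_dual}) give the lower bound for $\rho>0$. For $\rho=0$, use $\Delta(\ell,0)\geq\Delta(\ell,1/T)$. We have $G(0,A)=A$, and $G(1/T,A)=A+o(1)$ by the estimate (\ref{eq_small}) in Appendix~\ref{apndx_regimes}, which concerns $G$ only.
\end{IEEEproof}

Theorem~\ref{thm_main} shows that waiting, dependence on earlier cycles, joint encoding of updates and predictive feedback together gain only $o(\sqrt\ell)$ under an entropy budget. The form of the answer recalls the theorem of Neuhoff and Gilbert \cite{neuhoff}, in which time-shared scalar quantizers are optimal among causal source codes. Here the quantized source is the decoding time, and its Gaussian form has to be established for arbitrary encoders.

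\section{How to Choose the Codeword and IR Lengths}

By (\ref{eq_quantile}), a good grid translates into the lengths $n\approx T+\sigma z_1$ and $m_i\approx\sigma(z_{i+1}-z_i)$. The next theorem evaluates the tradeoff for scarce, moderate and abundant feedback. Its last part is finer than (\ref{eq_main}). The proof is in Appendix~\ref{apndx_regimes}.

\begin{theorem}\label{thm_regimes}
Assume (\ref{eq_simple}).

1) If $\rho\to0$ as $\ell\to\infty$, with $\rho=0$ allowed, then
\begin{align*}
\Delta(\ell,\rho)=\frac{3T}2+\frac\sigma2\min\left\{\sqrt{\ln T},\sqrt{2\ln\tfrac1\rho}\right\}+o(\sigma).
\end{align*}

2) If $\rho>0$ is fixed, then
\begin{align*}
\Delta(\ell,\rho)=\frac{3T}2+\frac\sigma2G(\rho)+o(\sigma),
\end{align*}
where $G(\rho)\triangleq\lim_{\bar z\to\infty}G(\rho,\bar z)\in(0,\infty)$. Moreover, $2^\rho G(\rho)\to\sqrt{\pi e/2}$ as $\rho\to\infty$.

3) If the channel is symmetric and $\rho\to\infty$ as $\ell\to\infty$, then
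\begin{align*}
\Delta(\ell,\rho)=\frac{3T}2+(1+o(1))\sqrt{\frac{\pi e}{8}}\,\sigma2^{-\rho}+O(\ln^{14}T).
\end{align*}
\end{theorem}

Without feedback, a block code of length $T+\sigma\sqrt{\ln T}+o(\sigma)$ is thus optimal to within $o(\sqrt\ell)$ among all causal codes. On the BEC this is the length proposed in \cite{yates}. A budget $\rho=\ell^{-c}$ lowers the coefficient of $\sqrt{\ell\ln\ell}$ exactly when $c<1/2$. At the other extreme, equal IR rounds of about $\sqrt{2\pi e}\,\sigma2^{-\rho}$ slots attain the third part, and each further bit of feedback halves the leading excess term. On a symmetric channel, the excess is polylogarithmic if and only if $\rho\geq\frac12\log\ell-O(\log\log\ell)$.

We now turn to the bit budget, under which every ACK or NACK costs a full bit, however predictable it is. The proof of the following theorem is in Appendix~\ref{apndx_bits}.

\begin{theorem}\label{thm_bits}
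Assume (\ref{eq_simple}).

1) Uniformly in $0\leq\rho\leq1$,
\begin{align*}
\Delta_\bb(\ell,\rho)=\frac{3T}2&+\frac\sigma2(1-\rho)\sqrt{\ln T}\\
&+\frac\sigma2\rho\sqrt{\ln\ln T}+o(\sigma).
\end{align*}

2) For fixed $\rho>1$, $\Delta_\bb(\ell,\rho)=3T/2+\Theta(\sigma)$.

3) On the BEC, (\ref{eq_main}) holds for all $\rho\geq0$ with $\Delta_\bb$ and $G_\bb$ in place of $\Delta$ and $G$.
\end{theorem}

At one bit per update, the two-round format of \cite{arafa}, with zero waiting and decoding in every slot, is optimal to within $o(\sqrt\ell)$ among all causal schemes. It attains this with
\begin{align}
n&=T+\sigma\sqrt{\ln\ln T}+O(\gamma),\\
n+m&=T+\sigma\sqrt{\ln T}+O(\gamma).
\end{align}
These lengths have the nested-logarithm form of the achievability result in \cite{yavas}. For example, a BSC with crossover probability $0.1$ has $T\approx1.88\,\ell$ and $\sigma\approx2.46\sqrt\ell$. One feedback bit per update lowers its leading excess term from about $1.23\sqrt{\ell\ln\ell}$ to about $1.23\sqrt{\ell\ln\ln\ell}$.

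\section{Conclusion}

The minimum average AoI under a feedback entropy budget has been determined up to $o(\sqrt\ell)$, over all causal schemes, for discrete memoryless channels with simple positive dispersion. Zero-wait HARQ with decoding in every slot attains it, with round lengths given by a one-sided Gaussian quantizer. The results are asymptotic, and the remainders obtained here decay too slowly to give useful bounds for short updates. Channels that violate (\ref{eq_simple}) have not been treated. For bit budgets above one bit per update, the exact second-order coefficient has been obtained only for the BEC.

\appendix

\subsection{Proof of Lemma~\ref{thm_conv}}\label{apndx_conv}

Let $\ell$ be large, and set
\begin{align*}
N=\lceil T^3\rceil,\quad d=\frac{T}{\gamma^6},\quad\eta=2\sqrt{\gamma T},\quad\Gamma=\frac{d}{100\sigma}.
\end{align*}

{\it Step 1: Reduction to one frame.}
Include the private coins in $R$, which cannot increase $H(F^t|R)$. Let $L_t=-\log\PP(F_t|F^{t-1},R)$ under the entropy budget, and let $L_t$ be the length of $F_t$ under the bit budget. In both cases $L_t\geq0$ is a function of $(F^t,R)$ and satisfies Kraft's inequality in $F_t$. Its long term mean is at most $\rho/T$.

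Divide time into frames of $N$ slots, and shift the start of one frame to time $0$. Condition on $R$, on the updates with negative stamps, and on the outputs up to time $0$. Replace $u(t)$ by $\max(u(t),0)$, which only lowers the age. The scheme is now deterministic, and all probabilities below are conditional. Define
\begin{align}
\Xi\triangleq\sum_{t=0}^{N-1}\left(a(t)-\frac{3T}2\right)+\frac{\lambda\sigma T}{2}\sum_{t=1}^NL_t.
\end{align}
It suffices to show that $\E[\Xi]/N\geq\frac\sigma2g(\lambda,A)-o(\sigma)$ uniformly, since we can then average over frames. Under the bit budget, read $g_\bb$ for $g$ throughout.

{\it Step 2: Information inequalities.}
For $0\leq s\leq t\leq N$, let
\begin{align*}
I(s,t)&\triangleq\sum_{s<j\leq t}\imath(X_j,Y_j),\\
J(s,t)&\triangleq\frac1C\log\frac{\PP(Y^t|S^{<t})}{\PP(Y^t|S^{<s})}.
\end{align*}
Thus $J(s,t)$ is the information received by time $t$ about updates stamped $s$ or later, and $J(s,s)=0$. Let
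\begin{align*}
M_t\triangleq\sum_{j=1}^t\big(\imath(X_j,Y_j)-\mu(X_j)\big),\quad\psi(t)\triangleq t+M_t.
\end{align*}
Then $M_t$ is a martingale with bounded steps, and $I(s,t)\leq\psi(t)-\psi(s)$. Write $\hat P$ and $\hat Q$ for the empirical distributions of the inputs and outputs in an interval $(t,t']$.

We claim that the following hold simultaneously on an event $\mathcal E$ whose complement has negligible probability. First, for all $s\leq t<t'$,
\begin{align}\label{eq_E1}
J(s,t')\leq J(s,t)+I(t,t')-\frac{t'-t}{C}D_{\rm KL}(\hat Q\|Q)+\gamma.
\end{align}
Second, if $s\leq s'\leq t$ and $i\leq3$ distinct updates stamped in $[s,s')$ are delivered by time $t$, then
\begin{align}\label{eq_E2}
J(s,t)\geq J(s',t)+iT-\gamma.
\end{align}
Third, for all $t<t'$,
\begin{align}\label{eq_E3}
|M_{t'}-M_t|^2\leq\gamma(t'-t),\quad\|\hat Q-\hat PW\|_1^2\leq\frac{\gamma}{t'-t}.
\end{align}

The first two are change-of-measure bounds in the manner of \cite{verdu}. If (\ref{eq_E1}) fails, then
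\begin{align*}
\frac{\prod_{t<j\leq t'}\hat Q(Y_j)}{\PP(Y_{t+1}^{t'}|Y^t,S^{<s})}>2^{C\gamma}.
\end{align*}
The mean of this ratio is at most the number of output types, which is polynomial in $N$, so Markov's inequality applies. For (\ref{eq_E2}), consider the law under which $S_s,\dots,S_{s'-1}$ are independent of $(Y^t,S^{<s})$, with the same marginals. Under this law, $i$ such deliveries have probability at most $N^i2^{-i\ell}$. The likelihood ratio of the true law to this one is $2^{C(J(s,t)-J(s',t))}$. Hence (\ref{eq_E2}) fails with probability at most $N^i2^{-C\gamma}$. Azuma's inequality gives (\ref{eq_E3}). A union bound over the polynomially many indices proves the claim. In particular, on $\mathcal E$ the inequalities may be used at arbitrary random indices.

On $\mathcal E$, if $i\leq3$ updates stamped in $[s,t)$ are delivered by time $t$, then (\ref{eq_E1})--(\ref{eq_E3}) give
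\begin{align}\label{eq_time}
\psi(t)-\psi(s)\geq iT-2\gamma,\qquad t-s\geq iT-\eta.
\end{align}

{\it Step 3: Epochs and their charges.}
Let $t_1<t_2<\dots$ be the times up to $N$ at which $u$ increases, and let $s_k=u(t_k)$. Epoch $k\geq2$ is $[t_{k-1},t_k)$. Put
\begin{align*}
b_k\triangleq t_k-s_k-T,\qquad p_k\triangleq t_k-s_{k-1}-2T.
\end{align*}
Epoch $k$ has length $T+p_k-b_{k-1}$. The mean of the {\it excess} $a(t)-3T/2$ over it is $(b_{k-1}+p_k-1)/2$. Call the epoch {\it tight} if $|b_{k-1}|\leq d$ and $|p_k|\leq d$, and {\it loose} otherwise. The length of a tight epoch is within $2d$ of $T$.

On $\mathcal E$, (\ref{eq_time}) gives $b_k,p_k\geq-\eta$, so a loose epoch has mean excess at least $d/3$. It also gives $t_{k+1}-s_{k-1}\geq3T-\eta$, so an epoch that follows a tight one has length at least $T-2d$.

We surround the expected time of delivery $k$ by
\begin{align*}
\alpha_k\triangleq t_{k-1}+\lfloor T-6d\rfloor,\quad\beta_k\triangleq t_{k-1}+\lceil T+6d\rceil.
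\end{align*}
If epoch $k$ is tight, then
\begin{align}\label{eq_order1}
\alpha_k\leq t_k\leq\beta_k,\qquad\alpha_{k+1}-\beta_k=T+O(d).
\end{align}
If epochs $k$, $k+1$ and $k+2$ are tight, then $|s_k-t_{k-1}|\leq3d$ and $|s_{k+1}-t_{k-1}-T|\leq5d$, so
\begin{align}\label{eq_order2}
s_k<\alpha_k\leq s_{k+1}\leq\beta_k.
\end{align}

Call $k$ {\it eligible} if epoch $k-1$ exists and is tight, and $t_{k-1}\leq N-2T$. Eligibility is known at $\beta_{k-1}$, which is a stopping time for the history $(S^{<t},Y^t)$. For eligible $k$, define the wasted information and the feedback length in the window $(\beta_{k-1},\beta_k]$:
\begin{align}
\omega_k&\triangleq J(\alpha_{k-1},\beta_{k-1})+I(\beta_{k-1},\beta_k)\nonumber\\
&\qquad-T-J(\alpha_k,\beta_k),\label{eq_omega}\\
\Lambda_k&\triangleq\sum_{\beta_{k-1}<t\leq\beta_k}L_t.
\end{align}
These windows are disjoint. Let $\mathcal K_k$ be the event that
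\begin{align}\label{eq_K}
\omega_k\geq-2\gamma,\qquad\Big|\sum_{\beta_{k-1}<j\leq\alpha_k}v(X_j)-\sigma^2\Big|\leq\frac{T}{\gamma^2}.
\end{align}
The {\it charge} $c_k$ is $\min\{\Gamma,\omega_k/\sigma+\lambda\Lambda_k\}$ on $\mathcal K_k$, and $\Gamma$ otherwise. It always lies in $[-2\gamma/\sigma,\Gamma]$.

Call $k$ {\it inner} if epochs $k-1,\dots,k+2$ are all tight. An inner index is eligible, and we now show that on $\mathcal E$ it satisfies (\ref{eq_K}). By (\ref{eq_order1}) and (\ref{eq_order2}), update $s_k$ is stamped in $[\alpha_{k-1},\alpha_k)$ and delivered by $\beta_k$. Bounding $J(\alpha_{k-1},\beta_k)$ from above by (\ref{eq_E1}) and from below by (\ref{eq_E2}) gives $\omega_k\geq-2\gamma$.

Next, $J(s_k,t_k)\geq T-\gamma$ and $t_k-s_k\leq T+d$. Apply (\ref{eq_E1}) successively on $(s_k,\beta_{k-1}]$, $(\beta_{k-1},\alpha_k]$ and $(\alpha_k,t_k]$, and use (\ref{eq_E3}). The types of the middle interval then satisfy
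\begin{align*}
\frac{D_{\rm KL}(\hat Q\|Q)}{C}+\sum_x\hat P(x)(1-\mu(x))\leq\frac{2d}{\alpha_k-\beta_{k-1}}.
\end{align*}
Both terms on the left are nonnegative, so each is $O(\gamma^{-6})$. Pinsker's inequality and (\ref{eq_E3}) give $\|\hat PW-Q\|_1=O(\gamma^{-3})$. The capacity-achieving distributions form the polytope defined by $PW=Q$ and $\sum_xP(x)\mu(x)=1$. The distance to a nonempty polytope is at most a constant times the largest violation of its defining constraints \cite{hoffman}. So $\hat P$ is within $O(\gamma^{-3})$ of a capacity-achieving distribution. Now (\ref{eq_simple}) and (\ref{eq_order1}) give the second part of (\ref{eq_K}).

{\it Step 4: The age pays for the charges.}
Work on $\mathcal E$. Take a maximal run of tight epochs and renumber them $1,\dots,K$, so that the inner indices are $2,\dots,K-2$. Define
\begin{align*}
e_k&\triangleq\psi(t_k)-\psi(s_k)-T+2\gamma,\\
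e_k'&\triangleq\psi(t_k)-\psi(s_{k-1})-2T+2\gamma,
\end{align*}
which are nonnegative by (\ref{eq_time}), and let $U\triangleq\sum_{k=1}^K(e_{k-1}+e_k')$. We first show that
\begin{align}\label{eq_U}
U\geq\sum_{k=2}^{K-2}\omega_k-2\gamma.
\end{align}
This is trivial for $K\leq3$. Otherwise, apply (\ref{eq_E1}) and (\ref{eq_E2}) to the updates $s_0,s_1$, and then to $s_{K-1},s_K$, to get
\begin{align*}
J(\alpha_1,\beta_1)&\leq I(s_0,\beta_1)-2T+2\gamma,\\
J(\alpha_{K-2},\beta_{K-2})&\geq2T-I(\beta_{K-2},t_K)-2\gamma.
\end{align*}
The sum in (\ref{eq_U}) telescopes, and is therefore at most $I(s_0,t_K)-(K+1)T+4\gamma$. On the other hand,
\begin{align*}
\sum_{k=1}^Ke_k'=\psi(t_K)-\psi(s_0)-(K+1)T+2\gamma+\sum_{k=1}^{K-1}e_k.
\end{align*}
Together these prove (\ref{eq_U}).

We now convert $U$ into age. From the definitions,
\begin{align*}
\sum_{k=1}^K(b_{k-1}+p_k)=U-4K\gamma-2\sum_{k=1}^{K-1}(M_{t_{k-1}}-M_{s_k})\\
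-2(M_{t_{K-1}}-M_{s_0})-(M_{t_K}-M_{t_0}).
\end{align*}
By (\ref{eq_E3}), the second line has magnitude $O(\eta\sqrt K)$. This is at most $d/100+O(K\gamma^7)$, because $\eta^2/d=4\gamma^7$. For the remaining sum, let $\delta_k=|M_{t_{k-1}}-M_{s_k}|$ and note that
\begin{align*}
\psi(s_k)-\psi(t_{k-1})=e_k'-e_{k-1}-e_k+2\gamma.
\end{align*}
Hence (\ref{eq_E3}) gives
\begin{align*}
\delta_k^2\leq\gamma|s_k-t_{k-1}|\leq\gamma(e_k'+e_{k-1}+e_k+2\gamma+\delta_k),
\end{align*}
and so $\delta_k\leq(e_k'+e_{k-1}+e_k)/\gamma+O(\gamma^2)$. It follows that
\begin{align}\label{eq_bp}
\sum_{k=1}^K(b_{k-1}+p_k)\geq\Big(1-\frac4\gamma\Big)U-\frac d{100}-O(K\gamma^7).
\end{align}
The total excess in epoch $k$ is at least
\begin{align*}
\tfrac12\big(T(b_{k-1}+p_k)-b_{k-1}^2\big)-T.
\end{align*}
Since $b_{k-1}=e_{k-1}+O(\eta)$ and $0\leq e_{k-1}\leq2d$, we have $b_{k-1}^2\leq4de_{k-1}+O(\gamma T)$. Put $\kappa=1-5/\gamma$. By (\ref{eq_U}) and (\ref{eq_bp}), the total excess of the run is at least
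\begin{align}\label{eq_run}
\frac{\kappa T}2\sum_{k=2}^{K-2}\omega_k-\frac{Td}{200}-O(KT\gamma^7).
\end{align}

For inner $k$ we have $\omega_k+\lambda\sigma\Lambda_k\geq\sigma c_k$. The run makes at most three other indices eligible, each with $c_k\leq\Gamma$. Thus (\ref{eq_run}), together with the feedback term of $\Xi$, covers $\frac{\kappa\sigma T}2\sum c_k$ over all these indices, except for $Td/50+O(KT\gamma^7)$. We take the amount $Td/50$ from the loose epoch that follows the run. That epoch has length at least $T-2d$, so it retains a mean excess of at least $d/4$. Only the last run can lack such an epoch, which costs $O(T^2)$.

Before the first delivery and after the last one, the age is nonnegative and grows with slope one. Each of these two stretches has total excess at least $d/4$ times its length, minus $O(T^2)$. Let $N'$ be the number of slots outside tight epochs. We have shown that, on $\mathcal E$,
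\begin{align}\label{eq_path}
\Xi\geq\frac{\kappa\sigma T}{2}\sum_{k\text{ eligible}}c_k+\frac d4N'-O(N\gamma^7).
\end{align}
Off $\mathcal E$, the left side is at least $-3TN/2$ and the right side is at most a polynomial in $T$. So (\ref{eq_path}) also holds in expectation.

The number of eligible indices is $(1+O(d/T))(N-N')/T+O(1)$, and $d/4\geq\sigma A$. Consequently, suppose that a number $g^*$ with $|g^*|\leq A$ satisfies
\begin{align}\label{eq_window}
\E\big[c_k\,\big|\,S^{<\beta_{k-1}},Y^{\beta_{k-1}}\big]\geq g^*
\end{align}
whenever $k$ is eligible. Then
\begin{align}\label{eq_reduction}
\frac{\E[\Xi]}N\geq\frac\sigma2g^*-O\Big(\frac{\sigma|g^*|}{\gamma}+\gamma^7\Big).
\end{align}
Since $A/\gamma\to0$, it remains to prove (\ref{eq_window}) with $g^*=g(\lambda,A)-o(1)$.

{\it Step 5: One window is a quantization problem.}
Condition as in (\ref{eq_window}), which fixes $\alpha_k$ and $\beta_k$. Let $f$ be the feedback string in the window, and let $l_f$ be the corresponding value of $\Lambda_k$. There are finitely many strings, and $\sum_f2^{-l_f}\leq1$. Under the bit budget, the $l_f$ are integers.

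On $(\alpha_k,\beta_k]$, generate each $Y_j$ as a function of $X_j$ and an independent uniform variable. Let $\Omega$ consist of these uniform variables and all the updates. The pair $(\Omega,f)$ determines every input in the window and every output in $(\alpha_k,\beta_k]$. It also determines $J(\alpha_k,\beta_k)$, because
\begin{align*}
2^{CJ(\alpha_k,\beta_k)}=\frac{\prod_{\alpha_k<j\leq\beta_k}W(Y_j|X_j)}{\E'\big[\prod_{\alpha_k<j\leq\beta_k}W(Y_j|X_j')\big]}.
\end{align*}
Here $\E'$ averages over a fresh copy of the updates stamped $\alpha_k$ or later, and $X_j'$ is the input computed from that copy with the {\it same} feedback. The factors with $j\leq\alpha_k$ have cancelled, since they do not involve those updates. Therefore, for some function $h$,
\begin{align}\label{eq_split}
\omega_k=\sigma h(\Omega,f)+M_{\alpha_k}-M_{\beta_{k-1}}.
\end{align}

On $(\beta_{k-1},\alpha_k]$, we generate the channel from a Brownian motion $\mathsf B$ independent of $\Omega$. Brownian methods are also used for feedback codes in \cite{wagner}. By Skorokhod's embedding \cite{durrett}, a centered variable bounded by $c$ has the law of $\mathsf B$ at a randomized stopping time. This time has mean equal to the variance, and is no later than the exit from $[-c,c]$. In each slot, embed $\imath(X_j,Y_j)-\mu(X_j)$ in the next increment of $\mathsf B$, and then draw $Y_j$ from its conditional law given $X_j$ and that value. By the strong Markov property, this reproduces the channel.

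The total Brownian time used, minus $\sum_jv(X_j)$, is a martingale sum of $O(T)$ terms with bounded moments of every order. It exceeds $T/\gamma^2$ in magnitude with negligible probability. So on $\mathcal K_k$, the total time is within $2T/\gamma^2$ of $\sigma^2$, except with negligible probability. Within this range of times, $\mathsf B$ stays within $\sigma\gamma^{-1/4}$ of $\mathsf B(\sigma^2)$, except with probability $e^{-c\gamma^{3/2}}$ for some $c>0$. Define
\begin{align*}
Z\triangleq-\mathsf B(\sigma^2)/\sigma,\qquad h_f\triangleq h(\Omega,f)+2\gamma^{-1/4}.
\end{align*}
Then $Z$ is standard Gaussian and independent of $\Omega$. On $\mathcal K_k$, outside a negligible event, the realized string satisfies
\begin{align*}
h_f\geq Z,\qquad\omega_k/\sigma\geq h_f-Z-3\gamma^{-1/4}.
\end{align*}
Fix $\Omega$, and define the nondecreasing function
\begin{align}\label{eq_chi}
\chi(z)\triangleq\min\{h_f+\lambda l_f:\ h_f\geq z\},
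\end{align}
where $f$ ranges over the strings possible given $\Omega$, and $\min\emptyset=\infty$. Outside a negligible event, whether or not $\mathcal K_k$ holds,
\begin{align}\label{eq_ck}
c_k\geq\min\{\Gamma,\chi(Z)-Z\}-3\gamma^{-1/4}.
\end{align}
The minimum in (\ref{eq_ck}) is nonnegative. We bound its mean in two cases, with $A'\triangleq A-A^{-1/2}$.

Suppose that $\chi(A')>\Gamma/2$. Then the minimum is at least $\Gamma/3$ when $A'<Z\leq A'+1$. This event has probability of order $T^{-1/2}e^{\sqrt A}/A$, and $\Gamma$ has order $T^{1/2}/A^{24}$. For large $\ell$, the mean therefore exceeds $A\geq g(\lambda,A)$.

Suppose instead that $\chi(A')\leq\Gamma/2$. For $Z\geq-\Gamma/2$, the minimum is at least $\chi(\min(Z,A'))-Z$. For $Z<-\Gamma/2$, the latter quantity is at most $2|Z|$ and contributes negligibly to the mean. So the mean is at least $\E[\chi(\min(Z,A'))]-o(1)$.

Break ties in (\ref{eq_chi}) by a fixed order. As $z$ increases, the minimizer changes only when $z$ passes its level $h_f$. The levels of the minimizers on $(-\infty,A']$, with the last one lowered to $A'$, thus form a grid with top $A'$. Their lengths satisfy Kraft's inequality. The mean length is therefore at least the entropy of the grid, and under the bit budget it is at least the optimal prefix code length. Hence
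\begin{align*}
\E[\chi(\min(Z,A'))]\geq g(\lambda,A')\geq g(\lambda,A)-A^{-1/2},
\end{align*}
where the last step holds because raising the top of a grid leaves its cells unchanged. Averaging over $\Omega$ proves (\ref{eq_window}) with $g^*=g(\lambda,A)-o(1)$. No error term depends on $\lambda$ or on the scheme, and the lemma follows.

\subsection{Proof of Theorem~\ref{thm_regimes}}\label{apndx_regimes}

{\it Part 1.} Let $\zeta=\sqrt{2\ln(1/\rho)}$. We show that, as $\rho\to0$ and $A\to\infty$,
\begin{align}\label{eq_small}
G(\rho,A)=\min(A,\zeta)+o(1).
\end{align}
This is clear for $\rho=0$, so let $\rho>0$ and fix $\varepsilon>0$. The one-point grid gives $G\leq A$. For large $z$, the grid $z,z+1,z+2,\dots$, cut off at any top above $z$, satisfies
\begin{align}\label{eq_unit}
D\leq z+\sum_{i\geq0}\bar\Phi(z+i),\qquad H=O(z^2\bar\Phi(z)).
\end{align}
With $z=\zeta+\varepsilon$ we get $H\leq\rho$, which proves the upper bound.

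For the lower bound, put $z^*=\min(A,\zeta)-\varepsilon$. A grid with a point in $[-z^*,z^*]$ has $H\geq\bar\Phi(z^*)\geq\zeta^2\rho$. If $\E[H]\leq\rho$, such grids have probability at most $\zeta^{-2}$. Any other grid has $q(Z)\geq z^*$ for $Z\geq-z^*$, and so $D\geq z^*-o(1)$. Since always $D\geq-1$, we get $\E[D]\geq z^*-o(1)$. This proves (\ref{eq_small}), and Theorem~\ref{thm_main} gives the claim.

{\it Two high-resolution bounds.} These are one-sided versions of the estimates of \cite{gish}. For the upper bound, round $Z$ up to the lattice $w(\mathbb Z+\xi)$, with $\xi$ uniform on $(0,1)$. The mean distortion is $w/2$. By the identity for dithered quantizers \cite{zamir}, the mean entropy is the differential entropy of $Z+w\xi$ minus $\log w$. Hence
\begin{align}\label{eq_dither}
\E[H]\leq\tfrac12\log\big(2\pi e(w^{-2}+1/12)\big).
\end{align}
To obtain a grid, keep the lattice points in $[-\bar z,\bar z)$ and add the top $\bar z$. This only merges cells, and it adds at most $\E[(Z-\bar z+w)^+]$ to the distortion. As $\rho\to\infty$, the budget is met with $w=(1+o(1))\sqrt{2\pi e}\,2^{-\rho}$.

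For the lower bound, take any finite family $(h_f,l_f)$ that satisfies Kraft's inequality, with $\chi$ as in (\ref{eq_chi}). Put $\theta=\lambda/\ln2$, $z_0=2\sqrt{\ln(1/\theta)}$ and $\bar\chi(z)=\min\{1,\chi(z)-z\}$. We claim that, uniformly over such families as $\theta\to0$,
\begin{align}\label{eq_hr}
\int_{-z_0}^{z_0}\bar\chi\varphi\,dz\geq\theta\left(1+\ln\frac{\sqrt{2\pi e}}{2\theta}\right)-o(\theta).
\end{align}
At points of $[-z_0,z_0]$ where $\bar\chi\geq\sqrt\theta$, we have $\bar\chi\geq\theta(2-\ln(2\theta\varphi))$. Group the other points by their minimizer $f$. Each group is an interval to the left of $h_f$, of length $w_f\leq\sqrt\theta$, and we may ignore those of length zero. Let $\varphi_f$ be the infimum of $\varphi$ on the interval, and let $\pi_f=w_f\varphi_f$. Apply $\ln x\leq x-1$ at $x=w_f/(2\theta)$ and at $x=2^{-l_f}/\pi_f$. The interval then contributes at least
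\begin{align*}
\pi_f\Big(\frac{w_f}2+\lambda l_f\Big)\geq\theta\pi_f\big(2-\ln(2\theta\varphi_f)\big)-\theta2^{-l_f}.
\end{align*}
On each interval, $\varphi$ varies by a factor $1+O(z_0\sqrt\theta)$. Summing over $f$ and using Kraft's inequality, the integral in (\ref{eq_hr}) is at least
\begin{align*}
\theta\int_{-z_0}^{z_0}\varphi\,\big(2-\ln(2\theta\varphi)\big)\,dz-\theta-o(\theta),
\end{align*}
which gives (\ref{eq_hr}). For the choice
\begin{align}\label{eq_theta}
\theta=\sqrt{\pi e/2}\;2^{-\rho},
\end{align}
the right side of (\ref{eq_hr}) minus $\lambda\rho$ equals $(1-o(1))\theta$.

{\it Part 2.} Lowering the top of a grid, and deleting the points above it, increases neither $D$ nor $H$. So $G(\rho,\bar z)$ is nondecreasing in $\bar z$. It is bounded by (\ref{eq_unit}), so the limit $G(\rho)$ exists and is finite. Theorem~\ref{thm_main} gives the expansion.

For a grid with top $\bar z>z_0$, take its points as levels, with lengths $-\log\PP(q(Z)=z_i)$. Then $D+\lambda H$ is at least the integral in (\ref{eq_hr}) minus $\E[(Z-\bar z)^+]$. Letting $\bar z\to\infty$ and using (\ref{eq_theta}) gives $G(\rho)\geq(1-o(1))\theta$ as $\rho\to\infty$. The dithered grid gives the matching upper bound. Since $G$ is nonincreasing, it is positive for every $\rho$.

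{\it Part 3.} The upper bound follows from Lemma~\ref{thm_ach} and the dithered grid with $\bar z=2A$. For the lower bound, let $\theta$ be as in (\ref{eq_theta}). If $\theta<1/\sigma$, use (\ref{eq_reduction}) with $\lambda=0$ and $g^*=-2\gamma/\sigma$. This gives $\Delta\geq3T/2-O(\gamma^7)$, as required.

If $\theta\geq1/\sigma$, we sharpen Step 5. On a symmetric channel, the martingale term in (\ref{eq_split}) is a sum of bounded i.i.d.\ variables that is independent of $\Omega$. Its variance is $\tilde\sigma^2=\sigma^2(1+O(d/T))$. By \cite{kmt}, a sum of $O(T)$ such variables can be coupled with a Gaussian of the same mean and variance, so that their difference exceeds $O(\ln T)+x$ with probability $O(e^{-cx})$, for some $c>0$. Thus there is a standard Gaussian $Z$, independent of $\Omega$, with
\begin{align*}
|M_{\alpha_k}-M_{\beta_{k-1}}+\tilde\sigma Z|\leq\gamma
\end{align*}
outside a negligible event. Set $h_f=(\sigma h(\Omega,f)+3\gamma)/\tilde\sigma$. On $\mathcal K_k$ we then have $h_f\geq Z$ and $\omega_k\geq\tilde\sigma(h_f-Z)-4\gamma$. Define $\bar\chi$ with these levels and the multiplier $\lambda\sigma/\tilde\sigma$. Outside a negligible event,
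\begin{align*}
c_k\geq(\tilde\sigma/\sigma)\bar\chi(Z)-4\gamma/\sigma.
\end{align*}
By (\ref{eq_hr}), condition (\ref{eq_window}) holds with
\begin{align*}
g^*=\lambda\rho+(1-o(1))\theta-5\gamma/\sigma.
\end{align*}
Here $\lambda\rho=O(\theta\ln T)$, so the error in (\ref{eq_reduction}) is $o(\sigma\theta)+O(\gamma^7)$. Averaging over frames and subtracting $\lambda\rho\sigma/2$ gives
\begin{align*}
\Delta(\ell,\rho)\geq3T/2+(1-o(1))\sigma\theta/2-O(\gamma^7).
\end{align*}

\subsection{Proof of Theorem~\ref{thm_bits}}\label{apndx_bits}

{\it Part 1.} Let $B=\sqrt{\ln\ln T}=\sqrt{2\ln A}$. Use the grid $(B,A)$ with probability $\rho$, and the grid $(A)$ otherwise. The first needs one feedback bit and has $D\leq B+A\bar\Phi(B)=B+o(1)$. The second needs no feedback. Since $\E[\nu]\geq T$, the bit budget is met, and Lemma~\ref{thm_ach} gives the upper bound.

For the lower bound, take $\lambda=A-B$ in Lemma~\ref{thm_conv}. It suffices to show that $g_\bb(\lambda,A)\geq A-o(1)$. The one-point grid has cost $A$. For any other grid, the word for $q(Z)$ has length $l\geq1$. So it suffices to show, for each fixed $\varepsilon>0$, that
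\begin{align}\label{eq_onebit}
\E[q(Z)+\lambda(l-1)]\geq B-\varepsilon-o(1).
\end{align}
Suppose that no grid point below $B-\varepsilon$ has a one-bit word. Then the variable in (\ref{eq_onebit}) is at least $\min\{B-\varepsilon,\lambda+\min(Z,A)\}$, and (\ref{eq_onebit}) follows because $\lambda-B\to\infty$.

Otherwise, some point below $B-\varepsilon$ has a one-bit word. Then either all other words have at least two bits, or the only other point is $A$. In both cases the variable is at least $\lambda$ when $Z>B-\varepsilon$, and it is always at least $-|Z|$. Its mean is at least $\lambda\bar\Phi(B-\varepsilon)-1$. This has order $e^{\varepsilon B}/B$, and so exceeds $B$ for large $\ell$.

{\it Part 2.} The lower bound follows from $\Delta_\bb\geq\Delta$ and $G(\rho)>0$. For the upper bound, the grid in (\ref{eq_unit}) with top $A$ uses at most $1+\sum_{i\geq0}\bar\Phi(z+i)$ ACK/NACK bits per cycle on average. This is below $\rho$ for a large constant $z$, and then $D=O(1)$.

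{\it Part 3.} The lower bound follows from Lemma~\ref{thm_conv} and (\ref{eq_dual}), or from Part 1 if $\rho=0$. For the upper bound, we use the fact that on the BEC the true score is a function of the number of erasures, which the receiver observes. Keep the codebook and decoder of Section~\ref{sec_grid}. At slot $t^\circ=\lfloor T-T^{3/4}\rfloor$ of each cycle, the receiver converts the number of erasures into a standard Gaussian $Z$, by the randomized quantile map used in (\ref{eq_Z}). It sends the prefix code word for $q(Z)$, and the cycle is given the length
\begin{align*}
\nu=\big\lceil T+\sigma\max\{q(Z),-3A\}+T^{2/5}\big\rceil.
\end{align*}
By Cram\'er's theorem, if $Z\leq A$, the score at $t^\circ$ is at least $t^\circ-\sigma\max\{Z,-3A\}-O(AT^{1/4})$. Except with negligible probability, the remaining slots add at least $\nu-t^\circ-T^{3/8}\ln T$, and the score reaches $T+\gamma$. So the failure probability is at most $\bar\Phi(A)$ plus a negligible term. Moreover, $T\leq\E[\nu]=T+\sigma\E[D]+o(\sigma)$ and $\mathrm{Var}(\nu)=O(T\ln T)$. The bit budget is met, and (\ref{eq_renewal}) completes the proof.

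\end{document}
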